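# Reconstruction Is Forecasting at Almost Every Scale: Bounded Stationary Series with Finite Past–Future Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent forecasters are trained to agree with an autoencoder of the future window. This autoencoder never sees the history, so it is unclear why it should know what is predictable. We prove that, with a suitable bottleneck, its output is close to the Bayes forecast itself. Consider a bounded stationary series under squared error, with past–future information at most $I$, where $I\ge2$. No mixing, linearity or noise model is assumed. Every near-optimal autoencoder of rate $I$ is within $\varepsilon$ of the Bayes forecast at all but $O(\varepsilon^{-1}\log(I/\varepsilon))$ of the horizons $1,2,4,8,\dots$. For an explicit autoencoder, the number of exceptions is at most $\lfloor1/\varepsilon\rfloor\log_2I+O_\varepsilon(1)$. In the worst case, no function of the future achieves a leading constant below $(1-3\sqrt\varepsilon)/\varepsilon$.

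Aligning a forecaster with this autoencoder gives an efficient algorithm. From one trajectory of any bounded stationary hidden Markov model with $S$ states, in time nearly linear in $S$, it has excess risk at most $\varepsilon$ at all but $\lfloor1/\varepsilon\rfloor\log_2\ln S+O_\varepsilon(1)$ of these horizons. If learning parity with noise is hard and $1/\varepsilon$ is not an integer, no polynomial-time forecaster improves this worst-case count by more than an additive constant.

## 1 Introduction

In time series forecasting, the training target is a long window with structure of its own. TimeAlign (Hu et al., 2025) exploits this by training one branch to reconstruct the future window and aligning a second, predictive branch with it. Hu et al. support the design with a theorem for a Gaussian linear model, in which one target direction carries the signal and the others carry small noise. That model builds in the key property: what is easy to reconstruct is also what can be predicted. For a general series, three obstacles stand in the way.

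❶ *Variance is not predictability.* An autoencoder keeps whatever is large and cheap to describe. Its objective does not mention the past.

❷ *Forecast errors are not independent noise.* They are correlated across the horizon, so an autoencoder may compress them along with the signal.

❸ *Forecasting is computationally hard.* Under standard conjectures, even hidden Markov models (HMMs) cannot be learned or predicted efficiently (Mossel & Roch, 2005; Sharan et al., 2018). A tractable reconstruction task therefore cannot always solve the forecasting task.

This leads to the question we study: ***when does the best compressed description of the future agree with its best prediction from the past, and does the agreement make forecasting easy?***

Our answer rests on two facts. First, the Bayes forecast is a cheap description of the future, because its rate is at most the past–future information $I$. Second, the forecast error is expensive to describe, apart from a drift term. The energy of the drift is the increase in Bayes error between horizons of roughly $T/I$ and $T$. These increases telescope, so the drift is large at only a few scales. At every other scale, a good autoencoder must keep the forecast and discard the error.

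Our contributions, all for bounded stationary series under squared error, are as follows.

① ***An equivalence.*** If $I$ is finite, all near-optimal autoencoders of a given finite rate $R\ge I$ approximate the Bayes forecast outside a bounded number of dyadic horizons. If only the one-step information is finite, as it is for every finite-valued series, autoencoders of suitable sublinear rate converge to the Bayes forecast as $T\to\infty$ (Theorem 1).

② ***An algorithm.*** We give an explicit pair of branches built from stored windows. For any $S$-state HMM, the predict branch reads $O_\varepsilon(TS\log^2S)$ observations and runs in linear time. It is $\varepsilon$-optimal outside $O_\varepsilon(\log\log S)$ dyadic horizons. No mixing or observability is needed, and the number of observations does not depend on their dimension (Theorems 2 and 3).

③ ***Matching limits.*** We bound the number of exceptional horizons from below for all functions of the future, for all forecasters with dimension-free look-back, and, assuming that noisy parity is hard, for all polynomial-time forecasters (Theorems 4 and 5).

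## 2 Related Works

### 2.1 Reconstruction of the Target

Jarrett & van der Schaar (2020) prove uniform stability for linear target-embedding autoencoders. Hu et al. (2025), Yang et al. (2026) and Bai et al. (2026) motivate alignment with future representations through mutual information. These analyses do not identify what a general autoencoder of the future computes. Menon et al. (2021) show that a teacher which outputs the Bayes prediction reduces the variance of training. We show that reconstruction supplies such a teacher.

Denoising by lossy compression goes back to Natarajan (1995) and Donoho (2002), who start from a specified signal and noise. Closer to Theorem 1, Weissman & Merhav (2003) observe that subexponentially many predictors cannot beat the Bayes envelope. Rokhlin & Sinai (1961) identify the remote past of a finite-valued stationary process with its largest zero-entropy factor. Theorem 1(c) is an operational counterpart of their theorem, although our proof does not use it. Predictive rate-distortion theory (Marzen & Crutchfield, 2014) compresses the past using the joint law of past and future. Our autoencoder uses only the future window.

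### 2.2 Prediction without Mixing

Sharan et al. (2018) predict the next symbol of an $S$-state HMM over $d$ letters from $d^{O(\log S/\varepsilon)}$ observations, and give conditional lower bounds of the same form. Han et al. (2024) attain the optimal statistical rate in time exponential in $S^2$. Spectral methods are efficient but need rank conditions (Hsu et al., 2012). Park & Tu (2026) bound the cost of a short context in multi-step prediction when the model is known. We show that, for per-step squared error, the computational barrier is confined to order $\log\log S$ scales. We do not improve the guarantees at $T=1$, which may be one of those scales.

Our branches combine known devices: analogue forecasting (Lorenz, 1969), reconstruction by convex combinations (Cutler & Breiman, 1994), and exponentiated gradient (Kivinen & Warmuth, 1997). The proofs use the information inequality of Russo & Zou (2016) and the be-the-leader argument of Kalai & Vempala (2005). Comparing a conditional law with the average of its predecessors also appears in Block et al. (2024). Embedding noisy parities in HMMs is due to Mossel & Roch (2005).

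## 3 Method

### 3.1 Problem Definition

Let $U=(U_t)_{t\in\mathbb Z}$ be a stationary process in a standard Borel space. The observation $Z_t$ is a fixed function of $U_t$ with values in the unit ball of a separable Hilbert space $\mathcal H$. The main case is $U=Z$, but $U$ may also contain hidden states or covariates. Ergodicity is not assumed.

The history is $X=(U_t)_{t\le0}$, and the future at horizon $T$ is $Y=(Z_1,\dots,Z_T)$. For windows, put $\langle a,b\rangle=T^{-1}\sum_t\langle a_t,b_t\rangle$ and $|a|^2=\langle a,a\rangle$. For random windows, put $\|a\|^2=\mathbb E|a|^2$. Define the Bayes forecast, its error and the past–future information by

$$F=\mathbb E[Y\mid X],\qquad e(T)=\|Y-F\|^2,\qquad I_T=I(X;Y).$$

Information is in nats, and $I_\infty=\sup_TI_T$. The error at lead $t$ is nondecreasing in $t$, so $e(T)$ increases to a limit $e(\infty)\le1$. We set $e(h)=0$ for $h<1$. The excess risk of a forecast $\hat Y$ is $\|Y-\hat Y\|^2-e(T)=\|\hat Y-F\|^2$.

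A **teacher** is a square-integrable random window $V$ that is conditionally independent of $U$ given $Y$. Its **rate** is $I(V;Y)$. Let $D_T(R)$ be the infimum of $\|Y-V\|^2$ over teachers of rate at most $R$. Such a teacher is a **$\zeta$-optimal autoencoder of rate $R$** if $\|Y-V\|^2\le D_T(R)+\zeta$. This notion depends only on the law of $Y$.

An **$S$-state HMM** has a stationary Markov chain $s_t$ on at most $S$ states, where $S\ge3$, and arbitrary emission laws on the unit ball. We may take $U_t=Z_t$ or $U_t=(s_t,Z_t)$. In both cases $I_\infty\le\ln S$.

A horizon is **dyadic** if it is a power of two. We call $h$ **admissible** if $h=0$ or $h$ divides $T$. Constants that depend only on $\varepsilon$ are written $c_\varepsilon$.

The setting includes distributional forecasts. If a scalar $z\in[0,1]$ is represented by $\mathbf 1\{z\le\cdot\}\in L^2[0,1]$, then $F$ lists the conditional distribution functions of the future values, and squared error is the continuous ranked probability score.

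### 3.2 Structure Overview

Both branches use a dictionary of windows $Y^1,\dots,Y^n$ of a common length $N$, together with $Y^0=0$. A latent code is a probability vector $p$, decoded as $\sum_ip_iY^i$. The range of the decoder is

$$A=\operatorname{conv}\{Y^0,\dots,Y^n\}.$$

An *independent* dictionary consists of independent copies of $(Z_1,\dots,Z_N)$, independent of $U$. A *trailing* dictionary consists of the $n$ consecutive disjoint windows just before the current one.

### 3.3 Predict Branch

Fix an integer $K\ge1$ and put $N=KT$. Draw $k$ uniformly from $\{1,\dots,K\}$. Regard the target $Y$ as block $k$ of a current window $(y_1,\dots,y_K)$ with blocks of length $T$, so that $y_1,\dots,y_{k-1}$ have been observed. Take the trailing dictionary of this window, and write $Y^i_{[l]}$ for block $l$ of $Y^i$. With $\gamma=\sqrt{\ln(n+1)/(8K)}$, compute for $l=1,\dots,k$

$$p_{l,i}\propto\exp\Big(-2\gamma\sum_{j<l}\langle\hat y_j-y_j,\,Y^i_{[j]}\rangle\Big),\qquad \hat y_l=\sum_{i=0}^np_{l,i}Y^i_{[l]}.$$

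The forecast is $\hat Y=\hat y_k$. The branch reads at most $(n+1)KT$ observations and uses $O(nKT)$ vector operations in $\mathcal H$.

### 3.4 Reconstruct Branch

The reconstruct branch sees a whole window and returns its orthogonal projection $\Pi_A$ onto $A$. With $N=T$, its output is $V=\Pi_AY$. If the dictionary is independent, $V$ is a teacher.

The branches are aligned in the sense of regret. On every window of length $KT$, the average loss of the codes $p_1,\dots,p_K$ exceeds that of the reconstruction code by at most $6\sqrt{\ln(n+1)/K}$ (Appendix D).

## 4 Theoretical Analysis

### 4.1 A bottlenecked autoencoder is an implicit Bayes forecaster

The first theorem applies to every architecture. Its proof is in Appendix B.

**Theorem 1.**

**(a)** *Let $V$ be a teacher of rate at most $R$ with $\|Y-V\|^2\le e(T)+\zeta$, where $\zeta\ge0$. For every admissible $h$,*

$$\|V-F\|\le2\sqrt{e(T)-e(h)}+\sqrt{8hR/T}+\sqrt\zeta.\tag{1}$$

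*If $R\ge I_T$, this applies to every $\zeta$-optimal autoencoder of rate $R$.*

**(b)** *Let $\max(1,I_\infty)\le R<\infty$ and $0<\varepsilon<1$. Outside a set of at most $16\varepsilon^{-1}\lceil\log_2(128R/\varepsilon)\rceil$ dyadic horizons, every $(\varepsilon/16)$-optimal autoencoder of rate $R$ satisfies $\|V-F\|^2\le\varepsilon$.*

**(c)** *Let $U=Z$ and $I_1<\infty$. Then $I_T=o(T)$. Let $V_T$ be $o(1)$-optimal autoencoders of rates $R_T\ge I_T$. If $R_T=o(T)$, then $\|V_T-F\|\to0$. If $e(\infty)>0$, the condition $R_T=o(T)$ is also necessary.*

The forecast in (c) can be far from linear. Let $B_t$ be the stationary $\pm1$ Rudin–Shapiro process, which is uncorrelated and has zero entropy (Queffélec, 2010). Let $Z_t=(2B_t+\xi_t)/3$ with independent fair signs $\xi_t$. The covariance of $Y$ is a multiple of the identity, and linear forecasters have no skill. Yet $F_t=2B_t/3$, and by (c) the autoencoder recovers it.

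Some information hypothesis is needed. For the doubling map $Z_{t+1}=2Z_t\bmod1$ with uniform marginals, $F=Y$. The leading binary digits of the $Z_t$ are independent, so no teacher of rate $o(T)$ converges to $F$.

**Effect on training.** Least squares over a closed convex set of fitted values is a nonexpansive map of the targets. So the fit to reconstructed targets is within mean square $\|V-F\|^2$ of the fit to the noiseless targets $F$, however large the set is. In particular, a model that interpolates its targets has in-sample excess risk $e(T)$ when trained on $Y$, and $\|V-F\|^2$ when trained on $V$. Theorem 1 thus carries the denoising mechanism of Hu et al. beyond their signal-plus-noise model.

### 4.2 Alignment gives efficient forecasting

Put

$$\delta_n(N)=\frac{2(I_N+2)}{\ln(n+1)}.$$

For an $S$-state HMM, one may instead take $\delta_n(N)=S(2+\ln n)/(n+1)$. The next two theorems are proved in Appendices C and D.

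**Theorem 2.** *For either kind of dictionary and every admissible $h$, the reconstruct branch satisfies*

$$\|V-F\|\le\sqrt{e(T)-e(h)}+\Big(\frac{2h\ln(n+1)}T\Big)^{1/4}+\sqrt{\delta_n(T)}.\tag{2}$$

*For every $T$ and $K$, the predict branch satisfies*

$$\|\hat Y-F\|^2\le e(KT)-e(T)+6\sqrt{\frac{\ln(n+1)}K}+\delta_n(KT).\tag{3}$$

So at every horizon, the predict branch competes with the Bayes error at a horizon $K$ times longer. At most scales, the two Bayes errors are close.

**Theorem 3.** *Let $0<\varepsilon<1$ and $I\ge1$. There are $n\le e^{c_\varepsilon I}$ and $K\le c_\varepsilon I$ such that, for every process with $I_\infty\le I$, each of the bounds*

$$\|V-F\|^2\le\varepsilon,\qquad\|\hat Y-F\|^2\le\varepsilon$$

*fails at no more than $\lfloor1/\varepsilon\rfloor\log_2I+c_\varepsilon$ dyadic horizons. For $S$-state HMMs, the same holds with $I=\ln S$ and $n\le c_\varepsilon S\ln S$.*

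For HMMs, the benchmark $F$ may use both the true parameters and the current hidden state. The cost can also be made polynomial in $1/\varepsilon$: a look-back of $O(\varepsilon^{-3}TS\ln^2(S/\varepsilon))$ gives $O(\varepsilon^{-1}\log(\varepsilon^{-1}\ln S))$ exceptions.

## 5 Lower Bounds

Here $U=Z$, so the benchmark uses only the observed history. The proofs are in Appendices E and F.

### 5.1 Teachers

**Theorem 4.** *Let $0<\varepsilon<1/9$. For every $S$, there is a $\pm1$-valued $S$-state HMM with at least*

$$\frac{1-3\sqrt\varepsilon}{\varepsilon}\log_2\ln S-c_\varepsilon$$

*dyadic horizons at which every teacher, of any rate, has $\|V-F\|^2>\varepsilon$.*

The teacher may be designed with full knowledge of the process. So, to leading order for small $\varepsilon$, no way of training a teacher has fewer worst-case exceptions than reconstruction.

### 5.2 Forecasters

A forecaster is a possibly randomized rule that receives $S$, $T$, the observation space and the most recent observations. It does not receive the model parameters.

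A *parity sample* with secret $a\in\{0,1\}^k$ is a pair $(x,\ a\cdot x+\xi\bmod2)$, where $x$ is uniform and $\xi$ is an independent Bernoulli$(\rho)$ bit. We use the decisional **learning parity with noise (LPN) assumption** (Blum et al., 1993): for each fixed $\rho\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes parity samples with a uniform secret from uniform pairs, with advantage $1/2$, for infinitely many $k$.

**Theorem 5.** *Let $0<\varepsilon<1$ and $r=\lceil1/\varepsilon\rceil-1$. In each case below, there is an $S$-state HMM on which the forecaster has excess risk above $\varepsilon$ at $r\log_2\ln S-c_\varepsilon$ or more dyadic horizons.*

**(a)** *The look-back is bounded by a function of $S$ and $T$ that does not depend on the dimension of the observations. Here $S$ and the running time are arbitrary.*

**(b)** *The LPN assumption holds, the running time is polynomial in $S$ and $T$, and $S$ is a sufficiently large power of four. Here the HMM has a fixed alphabet of at most $6^r$ letters.*

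If $1/\varepsilon$ is not an integer, then $r=\lfloor1/\varepsilon\rfloor$, and Theorems 3 and 5 agree up to an additive constant.

## 6 Conclusion

For bounded stationary series with finite past–future information, compressing the future and predicting it give nearly the same window at all but a bounded number of dyadic horizons. The same argument yields an efficient forecaster for arbitrary HMMs outside a doubly logarithmic number of scales, and the lower bounds show that these exceptions cannot be avoided.

The exceptional set depends on the process and may contain a horizon of practical interest. Theorem 1 concerns near-optimal autoencoders and does not analyze gradient descent. The bottleneck also matters. The implemented TimeAlign reconstructs its targets almost exactly, so our results extend the principle behind its theory and do not explain its experiments.

## References

- J. Bai, H. Morioka, Y. Kawahara. Future-distilled spectral enhancement for long-term time series forecasting. arXiv:2611.40616, 2026.
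- A. Block, A. Rakhlin, A. Shetty. On the performance of empirical risk minimization with smoothed data. COLT, 2024.
- A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- A. Cutler, L. Breiman. Archetypal analysis. *Technometrics*, 1994.
- D. Donoho. The Kolmogorov sampler. Stanford technical report, 2002.
- Y. Han, T. Jiang, Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. COLT, 2024.
- D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 2012.
- Y. Hu, J. Yang, T. Zhou, P. Liu, Y. Tang, R. Jin, L. Sun. Bridging past and future: Distribution-aware alignment for time series forecasting. arXiv:2509.14181, 2025.
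- D. Jarrett, M. van der Schaar. Target-embedding autoencoders for supervised representation learning. ICLR, 2020.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
- J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inf. Comput.*, 1997.
- E. Lorenz. Atmospheric predictability as revealed by naturally occurring analogues. *J. Atmos. Sci.*, 1969.
- S. Marzen, J. Crutchfield. Circumventing the curse of dimensionality in prediction: Causal rate-distortion for infinite-order Markov processes. arXiv:1412.2859, 2014.
- A. Menon, A. Rawat, S. Reddi, S. Kim, S. Kumar. A statistical perspective on distillation. ICML, 2021.
- E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. STOC, 2005.
- B. Natarajan. Filtering random noise from deterministic signals via data compression. *IEEE Trans. Signal Process.*, 1995.
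- S. Park, S. Tu. Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956, 2026.
- M. Queffélec. *Substitution Dynamical Systems: Spectral Analysis*, 2nd ed. Springer, 2010.
- V. Rokhlin, Ya. Sinai. Construction and properties of invariant measurable partitions. *Dokl. Akad. Nauk SSSR*, 1961.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC, 2018.
- T. Weissman, N. Merhav. On competitive prediction and its relation to rate-distortion theory. *IEEE Trans. Inf. Theory*, 2003.
- J. Yang, Y. Hu, Y. Li, K. Zhang, K. Ding, P. Yu. From observations to states: Latent time series forecasting. arXiv:2602.00297, 2026.

## A Decomposition of the Forecast Error

We use two standard inequalities. The Donsker–Varadhan inequality states that $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$ for bounded $f$. Hoeffding's lemma states that $\mathbb Ee^{\xi-\mathbb E\xi}\le e^{c^2/2}$ whenever $|\xi|\le c$.

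**Lemma 1.** *For each integer $0\le h\le T$, we can write $Y-F=M+\Delta$, where $M$ is a bounded function of $U$ with $\mathbb E[M\mid X]=0$ and*

$$\mathbb E[e^{\langle u,M\rangle}\mid X]\le e^{h|u|^2/(2T)}\quad\text{for all }u.\tag{4}$$

*If $h$ is admissible, then $\|\Delta\|^2=e(T)-e(h)$. In general, $\|\Delta\|^2\le e(T)-e(h)+h/T$.*

*Proof.* For $h=0$, take $M=0$. Otherwise, cut $\{1,\dots,T\}$ into blocks of length $h$, the last possibly shorter. Let $F^h_t$ be the conditional mean of $Z_t$ given all of $U$ before the block containing $t$. Put $M=Y-F^h$ and $\Delta=F^h-F$.

For each $t$, the variables $M_t$ and $\Delta_t$ are orthogonal, so $\|\Delta\|^2=e(T)-\|M\|^2$. By stationarity, each full block of $M$ has mean square $e(h)$. This gives both claims about $\Delta$.

For a block $B$, Cauchy–Schwarz gives

$$\Big|\frac1T\sum_{t\in B}\langle u_t,Z_t\rangle\Big|^2\le c_B^2:=\frac h{T^2}\sum_{t\in B}|u_t|^2.$$

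The contribution of $B$ to $\langle u,M\rangle$ is the sum on the left minus its conditional mean given everything before $B$. Apply Hoeffding's lemma conditionally, from the last block to the first, and use $\sum_Bc_B^2=h|u|^2/T$. By separability and continuity, (4) holds almost surely for all $u$ at once. ∎

**Lemma 2.** *Let $K=2^\kappa$ with $\kappa\ge1$, and let $\theta>0$. At most $\kappa(\lceil1/\theta\rceil-1)$ dyadic horizons satisfy $e(T)-e(T/K)>\theta$. The same bound holds for $e(KT)-e(T)>\theta$.*

*Proof.* Fix the residue of $\log_2T$ modulo $\kappa$. Along this class, the increments are nonnegative and sum to at most 1. So fewer than $1/\theta$ of them exceed $\theta$. ∎

## B Proof of Theorem 1

**(a)** Let $\bar M=\mathbb E[M\mid X,V]$. Apply the Donsker–Varadhan inequality to the laws of $M$ given $(X,V)$ and given $X$. Using (4) with $u=(T/h)\bar M$, we get

$$\frac T{2h}|\bar M|^2\le\mathrm{KL}\big(P_{M\mid X,V}\,\|\,P_{M\mid X}\big).$$

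The right side has mean $I(M;V\mid X)\le I(U;V)=I(Y;V)\le R$. Hence $\|\bar M\|^2\le2hR/T$, which is also true for $h=0$.

Put $x=\|V-F\|$ and $\beta=\|\Delta\|+\sqrt{2hR/T}$. Since $V-F$ is a function of $(X,V)$,

$$\mathbb E\langle Y-F,V-F\rangle=\mathbb E\langle\bar M+\Delta,V-F\rangle\le\beta x.$$

Expanding the square gives

$$e(T)+\zeta\ge\|Y-V\|^2\ge e(T)+x^2-2\beta x.$$

Therefore

$$x\le2\beta+\sqrt\zeta\qquad\text{for every integer }0\le h\le T.\tag{5}$$

For admissible $h$, this is (1).

Now draw $V'$ from the conditional law of $F$ given $Y$, independently of $U$ given $Y$. Then $V'$ is a teacher, and $(V',Y)$ has the law of $(F,Y)$. Its rate is at most $I_T$ and its error is $e(T)$. So $D_T(R)\le e(T)$ when $R\ge I_T$, which proves the last claim of (a).

**(b)** Let $\kappa=\lceil\log_2(128R/\varepsilon)\rceil$ and $K=2^\kappa$. Use $h=T/K$ if $T\ge K$, and $h=0$ otherwise. When $e(T)-e(T/K)\le\varepsilon/16$, the right side of (1) is at most $\sqrt\varepsilon\,(\frac12+\frac14+\frac14)$. Lemma 2 counts the remaining horizons.

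**(c)** By the chain rule and stationarity,

$$I_T=\sum_{t=1}^T\big[I_1-I(Z_1;Z_{2-t},\dots,Z_0)\big].$$

The subtracted term increases to $I_1$, so $I_T=o(T)$.

Suppose $R_T=o(T)$. For each fixed $h$, (5) and Lemma 1 give $\limsup_T\|V_T-F\|\le2\sqrt{e(\infty)-e(h)}$. Let $h\to\infty$.

Conversely, suppose $e(\infty)>0$ and $R_T\ge cT$ along a subsequence, with $c>0$. Choose a quantizer $q$ with at most $Q$ values, $2\le Q<\infty$, such that $\mathbb E|Z_0-q(Z_0)|^2\le e(\infty)/2$. Let $\pi=\min\{1,c/(2\ln Q)\}$. Consider the teacher that outputs $(q(Z_t))_{t=1}^T$ with probability $\pi$, and $V'$ otherwise. Its rate is at most $\pi T\ln Q+I_T\le cT$ for large $T$. Its error is at most $(1-\pi/2)e(\infty)$. Along the subsequence,

$$\|V_T-F\|\ge\|Y-F\|-\|Y-V_T\|\ge\big(1-\sqrt{1-\pi/2}\big)\sqrt{e(\infty)}-o(1),$$

which stays away from zero. ∎

## C Stored Windows Cover the Bayes Forecast

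**Lemma 3.** *Let $F$ be the Bayes forecast at horizon $N$. For either kind of dictionary, $\mathbb E\operatorname{dist}(F,A)^2\le\delta_n(N)$.*

*Proof.* List the dictionary windows as $Y^1,\dots,Y^n$, in time order if the dictionary is trailing. Let $Y^{n+1}$ be the current window.

For a trailing dictionary, let $\mathcal G_j$ be generated by all of $U$ before window $j$. For an independent dictionary, give each window its own history $X^j$, and let $\mathcal G_j$ be generated by $X^1,Y^1,\dots,X^{j-1},Y^{j-1},X^j$.

Let $\nu_j$ be the law of $Y^j$ given $\mathcal G_j$, let $F^j$ be its mean, and let $\mu$ be the unconditional law of a window. In both cases, $\mathbb E\,\mathrm{KL}(\nu_j\|\mu)=I_N$. Put

$$A_j=\operatorname{conv}\{0,Y^1,\dots,Y^{j-1}\},\qquad d_j=\operatorname{dist}(F^j,A_j)\le1.$$

Deleting the oldest windows can only increase a distance. By stationarity, $\mathbb Ed_{n+1}^2\le\mathbb Ed_j^2$ for each $j$. It therefore suffices to bound the average of $\mathbb Ed_j^2$ over $j\le n+1$.

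*The information bound.* Assume $I_N<\infty$, and let $\bar\nu_j=j^{-1}\sum_{i\le j}\nu_i$. For every law $\nu$,

$$\sum_{i\le j}\mathrm{KL}(\nu_i\|\nu)=\sum_{i\le j}\mathrm{KL}(\nu_i\|\bar\nu_j)+j\,\mathrm{KL}(\bar\nu_j\|\nu).$$

Thus $\bar\nu_j$ minimizes the left side. Induction on the number of terms gives, on every sample path,

$$\sum_{j\le n+1}\mathrm{KL}(\nu_j\|\bar\nu_j)\le\sum_{j\le n+1}\mathrm{KL}(\nu_j\|\bar\nu_{n+1})\le\sum_{j\le n+1}\mathrm{KL}(\nu_j\|\mu).\tag{6}$$

Let $u_j$ be the unit vector along $F^j-\Pi_{A_j}F^j$, or zero if $d_j=0$. Put $b_j=\max_{a\in A_j}\langle u_j,a\rangle\ge0$. Then $d_j=\langle u_j,F^j\rangle-b_j$.

The direction $u_j$ depends on the stored windows, so we need an estimate that is uniform over directions. For $\lambda>0$, define

$$\Phi(y)=\bigoplus_{l\ge0}\sqrt{\lambda^l/l!}\;y^{\otimes l}.$$

Then $\langle\Phi(u),\Phi(y)\rangle=e^{\lambda\langle u,y\rangle}$, and $|\Phi(y)|^2\le e^\lambda$ on the unit ball. The sum

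$$Q_j=\sum_{i<j}\Big(\int\Phi\,d\nu_i-\Phi(Y^i)\Big)$$

has orthogonal increments, so $\mathbb E|Q_j|^2\le je^\lambda$. Moreover,

$$
\begin{aligned}
j\int e^{\lambda\langle u_j,y\rangle}d\bar\nu_j
&=\sum_{i<j}e^{\lambda\langle u_j,Y^i\rangle}+\langle\Phi(u_j),Q_j\rangle+\int e^{\lambda\langle u_j,y\rangle}d\nu_j\\
&\le e^{\lambda b_j}\big(j+e^{\lambda/2}|Q_j|+e^\lambda\big).
\end{aligned}
$$

The Donsker–Varadhan inequality now gives

$$\lambda d_j\le\mathrm{KL}(\nu_j\|\bar\nu_j)+\ln\Big(1+\frac{e^{\lambda/2}|Q_j|+e^\lambda}j\Big).$$

The fraction has mean at most $2e^\lambda/\sqrt j$. Average over $j$, and use (6) and Jensen's inequality:

$$\frac\lambda{n+1}\sum_j\mathbb Ed_j\le I_N+\ln\Big(1+\frac{4e^\lambda}{\sqrt{n+1}}\Big).$$

Take $\lambda=\frac12\ln(n+1)$. Since $\ln5<2$ and $d_j^2\le d_j$, the first bound follows.

*The HMM bound.* The function $\operatorname{dist}(\cdot,A)^2$ is convex. By Jensen's inequality, conditional on the observed history and the dictionary, it suffices to treat $U_t=(s_t,Z_t)$. Then $F^j=f(s)$ for a fixed function $f$, where $s$ is the state just before window $j$. Call such an index $j$ a visit to $s$.

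Let $W_{s,c}$ be the sum of $Y^j-f(s)$ over the first $c$ visits to $s$, or over all visits if there are fewer. Whether $j$ is included is determined by $\mathcal G_j$. The terms are therefore orthogonal, and $\mathbb E|W_{s,c}|^2\le c$.

At the first visit, $d_j\le1$. At visit $c+1$, the average of the windows at the first $c$ visits lies in $A_j$, so $d_j\le|W_{s,c}|/c$. Hence

$$\sum_j\mathbb Ed_j^2\le S\Big(1+\sum_{c=1}^n\frac1c\Big)\le S(2+\ln n).\qquad∎$$

## D Proofs of Theorems 2 and 3

**Proof of (2).** Let $P=\Pi_AF$. Projection onto a closed convex set satisfies

$$|V-P|^2\le\langle Y-F,V-P\rangle.$$

Write $Y-F=M+\Delta$ as in Lemma 1. The dictionary is either a function of $X$ or independent of $U$. So $M$ remains centered and satisfies (4) when we also condition on the dictionary. Thus $\mathbb E\langle M,P\rangle=0$. For $\lambda>0$,

$$\mathbb E\langle M,V\rangle\le\mathbb E\max_i\langle M,Y^i\rangle\le\frac{\ln(n+1)}\lambda+\frac{\lambda h}{2T}.$$

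The infimum over $\lambda$ is $a=\sqrt{2h\ln(n+1)/T}$. Therefore $\|V-P\|^2\le a+\|\Delta\|\,\|V-P\|$, and so $\|V-P\|\le\|\Delta\|+\sqrt a$. Lemma 3 bounds $\|P-F\|$. ∎

**Proof of (3).** Run all $K$ rounds on the window $Y'=(Z_1,\dots,Z_{KT})$. By stationarity and the uniform choice of $k$, the risk of $\hat Y$ equals $K^{-1}\sum_l\mathbb E|\hat y_l-y_l|^2$.

The numbers $g_{l,i}=2\langle\hat y_l-y_l,Y^i_{[l]}\rangle$ lie in $[-4,4]$. The regret bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2), rescaled to this interval, states that for every sequence $g$ and every probability vector $p$,

$$\sum_{l=1}^K\sum_i(p_{l,i}-p_i)g_{l,i}\le\frac{\ln(n+1)}\gamma+8\gamma K.$$

For our $\gamma$, the right side is at most $6\sqrt{K\ln(n+1)}$. The vector $g_l$ is the gradient at $p_l$ of the convex loss $p\mapsto|\sum_ip_iY^i_{[l]}-y_l|^2$. Taking $p$ to be a code of $\Pi_AY'$ gives

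$$\frac1K\sum_l|\hat y_l-y_l|^2\le\operatorname{dist}(Y',A)^2+6\sqrt{\frac{\ln(n+1)}K}.$$

Let $F'=\mathbb E[Y'\mid X]$. Since $\Pi_AF'$ is a function of $X$,

$$\mathbb E\operatorname{dist}(Y',A)^2\le\|Y'-\Pi_AF'\|^2=e(KT)+\mathbb E\operatorname{dist}(F',A)^2.$$

Apply Lemma 3 and subtract $e(T)$. ∎

**Proof of Theorem 3.** Let $r=\lfloor1/\varepsilon\rfloor$ and $\theta=1/(r+1)<\varepsilon$. Choose $\eta>0$ with $(\sqrt\theta+2\sqrt\eta)^2\le\varepsilon$.

Choose $n$ so that $\delta_n(N)\le\eta$ for all $N$. In general, $n=\lceil e^{2(I+2)/\eta}\rceil$ suffices. For HMMs, $n=O((S/\eta)\ln(S/\eta))$ suffices. Let $K=2^\kappa$ be the least power of two with $K\ge36\ln(n+1)/\eta^2$. In both cases $K\le c_\varepsilon I$.

By (3), the excess risk is at most $\theta+2\eta\le\varepsilon$ whenever $e(KT)-e(T)\le\theta$. In (2), take $h=T/K$, or $h=0$ if $T<K$. This gives $\|V-F\|\le\sqrt\theta+2\sqrt\eta$ whenever $e(T)-e(T/K)\le\theta$. By Lemma 2, each condition fails at most $r\kappa\le r\log_2I+c_\varepsilon$ times.

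The variant stated after the theorem follows by taking $\theta=\varepsilon/4$ and $\eta=\varepsilon/16$. ∎

## E Proof of Theorem 4

We build regimes that look identical within one window, although the history determines that window in some of them and not in others.

**Construction.** Put

$$p=(1/\varepsilon-2/\sqrt\varepsilon)^{-1},\qquad r=\lfloor(1-\sqrt\varepsilon)/p\rfloor\ge(1-3\sqrt\varepsilon)/\varepsilon.$$

Draw a regime $J$ with $\mathbb P(J=i)=p$ for $1\le i\le r$, and $\mathbb P(J=r+1)=1-rp\ge\sqrt\varepsilon$.

Let $m\ge2$ be a power of two, and put $\tau_i=m^{i-1}$. Draw independent uniform vectors $b_1,\dots,b_r\in\{\pm1\}^m$. Define words $w_i$ of length $\tau_i$ by

$$w_1=(1),\qquad w_{i+1}=(b_{i,1}w_i,\dots,b_{i,m}w_i).$$

The series is a concatenation of blocks $\pm w_J$, with independent fair signs and a uniform phase.

This is a stationary HMM. Its state consists of $J$, the vectors $b_i$, the phase and the current sign, so it has at most $2(r+1)2^{rm}m^r$ states. Take the largest $m$ for which this is at most $S$. Then $\log_2m\ge\log_2\ln S-c_\varepsilon$. For bounded $S$, the claim is vacuous once $c_\varepsilon$ is large.

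**The Bayes forecast.** Consider the past products $Z_tZ_{t+1}$ along a residue class of $t$ modulo $\tau_{r+1}$. They are constant unless $t$ ends a block, in which case they are independent fair signs. So $X$ almost surely determines the block boundaries, hence $J$, the pair $\pm w_J$ and the whole current block. Thus $F_t=Z_t$ in the current block, and $F_t=0$ afterwards.

Fix $i\le r$, an integer $c\ge1$, and a dyadic $T$ with $2^c\tau_i\le T\le2^{-c}\tau_{i+1}$. Put $F^\circ=Y\mathbf 1\{J>i\}$. If $J=i$, then $|F-F^\circ|^2\le\tau_i/T$. Given $J>i$, we have $F=F^\circ$ except with probability at most $T/\tau_{i+1}$, and always $|F-F^\circ|\le1$. Hence

$$\|(F-F^\circ)\mathbf 1\{J\ge i\}\|\le2^{-c/2}.\tag{7}$$

**The window does not reveal the regime.** In any regime $j\ge i$, the series is a concatenation of blocks $\pm w_i$ with uniform phase. The window meets at most $m/2+1\le m$ consecutive such blocks.

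For $j=i$, their signs are independent and fair. For $j>i$, given the phase, each sign is a different coordinate of $b_i$ times a factor independent of $b_i$. So the signs are again independent and fair, and independent of $w_i$ and the phase.

Thus $Y$ has the same law in all regimes $j\ge i$. Since $V$ is a teacher, so does $(Y,V)$. Let $p'=\mathbb P(J>i)\ge\sqrt\varepsilon$. As $|Y|=1$,

$$
\begin{aligned}
\|(V-F^\circ)\mathbf 1\{J\ge i\}\|^2
&=\mathbb E\big[p|V|^2+p'|V-Y|^2\,\big|\,J\ge i\big]\\
&\ge\Big(\frac1p+\frac1{p'}\Big)^{-1}\ge\frac\varepsilon{1-\sqrt\varepsilon}.
\end{aligned}
$$

Choose $c$, depending only on $\varepsilon$, so that $\sqrt{\varepsilon/(1-\sqrt\varepsilon)}-2^{-c/2}>\sqrt\varepsilon$. By (7), $\|V-F\|^2>\varepsilon$. The $r$ ranges of $T$ are disjoint, and each contains at least $\log_2m-2c$ dyadic horizons. ∎

## F Proof of Theorem 5

We let the history announce future values in encrypted form.

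**Construction.** Since $\varepsilon<1/r$, we can fix rational $\alpha,\rho\in(0,1/2)$, an integer $c\ge1$ and a rational $\eta>0$ with

$$(1-\alpha)(1-2\rho)^2(1-2^{-c})/r\ge\varepsilon+3\eta.\tag{8}$$

Let $m$ be the largest power of two with $m^{r-1}(3\cdot2^{m+2})^r\le\sqrt S$. As before, we may assume that $S$ is large, and $\log_2m\ge\log_2\ln S-c_\varepsilon$.

- In case (a), put $\tau_1=1$ and $w=k$, with $k$ chosen below.
- In case (b), put $\tau_1=k=\sqrt S$ and $w=1$.

Let $\tau_i=\tau_1m^{i-1}$. The series has $r$ tracks. Track $i$ is cut into segments of length $\tau_i$, and all tracks share one clock with a uniform phase modulo $\tau_r$.

Fix a secret $a\in\{0,1\}^k$. Each segment $\ell$ of each track receives an independent parity sample $(x,b)$. A track has one *label* coordinate and $w$ *message* coordinates. The label coordinate shows $(-1)^b$ throughout segment $\ell$. The message coordinates spell out $x$, as signs, during the first $\tau_1$ steps of segment $\ell-m-1$, and are zero for the rest of that segment.

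In the squared norm, give each label coordinate weight $(1-\alpha)/r$ and each message coordinate weight $\alpha/(rw)$. Then $|Z_t|\le1$.

This is a stationary HMM. In case (a), the state holds the clock and, for each track, the $m+2$ labels from the current one to the one being announced. The vector $x$ is emitted from its conditional law given its label. In case (b), the state holds the clock and, for each track, $m+1$ labels, the running parity of the message and the current message symbol. A new label is generated from the parity when the segment ends. In both cases there are at most $\tau_r(3\cdot2^{m+2})^r\le S$ states.

**A gap in Bayes error.** Let $e_a(T)$ be the Bayes error of this process. Let $e_*(T)$ be that of the *null* process, built in the same way from uniform pairs $(x,b)$. In both processes, the past changes of label on track $r$ almost surely reveal the clock.

For the null process, $F$ repeats each current label until its segment ends, and is zero elsewhere. In particular, $e_*(T)$ is an explicit rational number.

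For the process with secret $a$, the forecast of the current labels is the same. Suppose $2^c\tau_i<T\le m\tau_i$. Every later label of track $i$ in the window has had its message sent in full, so its conditional mean is $\pm(1-2\rho)$. These labels fill at least a fraction $1-2^{-c}$ of the window. The quantity $\|Y\|^2$ is the same for both processes, and $e(T)=\|Y\|^2-\|F\|^2$. So (8) gives

$$e_*(T)-e_a(T)\ge\varepsilon+3\eta.\tag{9}$$

Let $\mathcal T$ be the set of dyadic horizons in these $r$ disjoint ranges. Then $|\mathcal T|\ge r(\log_2m-c)\ge r\log_2\ln S-c_\varepsilon$.

**A distinguishing test.** Suppose that for every secret $a$, the forecaster has excess risk at most $\varepsilon$ at some $T\in\mathcal T$. By (9), its risk there is at most $e_*(T)-3\eta$. On the null process, its risk is at least $e_*(T)$ at every horizon. Clipping each output coordinate to $[-1,1]$ preserves both statements and bounds the loss by 4.

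Given a source of pairs $(x,b)$, we can simulate independent stationary stretches of the series without knowing $a$. A stretch with look-back $L$ and horizon $T$ uses $O(r(L+T+m))$ pairs. For each $T\in\mathcal T$, estimate the risk from $O(\eta^{-2}\ln(2|\mathcal T|))$ stretches. By Hoeffding's inequality, all estimates are within $\eta$ with probability at least $0.9$.

Accept if some estimate is below $e_*(T)-3\eta/2$. This test accepts parity samples with probability at least $0.9$ for every secret. It accepts uniform pairs with probability at most $0.1$.

In case (a), the test uses at most $Q$ pairs, where $Q$ does not depend on $k$. Take $k=Q+10$. The vectors $x$ are then linearly independent over $\mathbb F_2$ with probability at least $1-2^{-10}$. Given such vectors, a uniform secret makes the labels independent and fair. The two input laws are therefore within $2^{-10}$ in total variation, a contradiction.

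In case (b), $S$, all $T\in\mathcal T$ and the look-back are polynomial in $k$, so the test runs in polynomial time. If the supposition held for infinitely many $S$, the test would contradict the LPN assumption.

Hence in each case there is one secret for which the excess risk exceeds $\varepsilon$ at every horizon in $\mathcal T$. ∎
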